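\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithmic}
\usepackage[round,comma]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{A\arabic{ass}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Real}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Online Learning in Markov Decision Processes with\\ Finitely Many Adversarially Chosen Transition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a uniformly mixing Markov decision process with adversarial losses and one transition model, the regret does not depend on the number of states or of competing policies. When the adversary also chooses the transitions, the known bound against $N$ policies is of order $\sqrt{T\log N}$. We ask what happens when the adversary has only $K$ models to switch among, and determine the minimax regret up to factors polynomial in $1+\tau$, where $\tau$ is the mixing time. There is a phase transition at $\tau\log K=2$. Below it, the regret against all policies is $\Theta(\sqrt T)$, however large the state space. Above it, the regret is $\Theta(T^{1-1/(\tau\log K)})$, and at the threshold it is $\Theta(\sqrt T\log T)$. A single polynomial-time algorithm attains these rates without knowing $K$, and it is optimal, up to the same kind of factor, for every individual switching pattern. We also obtain polynomial rates, free of the number of states, for continuous model classes of finite dimension.
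\end{abstract}

\section{Notation}

The state space $\cX$ and the action space $\cA$ are finite, $|\cA|\ge2$, and $L=\log|\cA|$. Logarithms are natural. A policy $\pi$ assigns to each state $x$ a distribution $\pi(\cdot|x)$ over actions. A model $m$ assigns to each pair $(x,a)$ a distribution $m(\cdot|x,a)$ over states. Together they give the matrix $P(\pi,m)$ with entries $\sum_a\pi(a|x)m(x'|x,a)$. Distributions are row vectors, and $\delta_x$ is the unit mass at $x$. The positive and negative parts of a vector $\xi$ are $\xi_+$ and $\xi_-$, so that $\xi=\xi_+-\xi_-$. A \emph{word} $v$ is a finite sequence of models, and $|v|$ is its length. We set
\[
\phi(n)=\min\{n,\sqrt{nL}\},\qquad n\ge0 .
\]
This function is nondecreasing, concave and subadditive.

\section{Introduction}

A learner starts in a known state $x_1$ and plays $T\ge2$ rounds. In round $t$ it picks a policy $\pi_t$, draws $a_t\sim\pi_t(\cdot|x_t)$, pays $\ell_t(x_t,a_t)\in[0,1]$, and moves to $x_{t+1}\sim m_t(\cdot|x_t,a_t)$. It is then shown $m_t$ and $\ell_t$. An oblivious adversary selects the loss functions, and selects the models from a set $M$ whose members contract state distributions by a factor $\gamma=e^{-1/\tau}$. The learner knows $\tau$, may use any policies, and is compared with the stationary policies in a class $\Pi$.

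\citet{ABS13} prove a regret bound of $(4+2\tau^2)\sqrt{T\log|\Pi|}+\log|\Pi|$ for this game. Their algorithm keeps a weight for each policy. When $\Pi$ contains all policies, the bound grows like $\sqrt{|\cX|}$ and the running time is exponential. The size of $M$ plays no part in the result. Yet \citet{EKM09} show that when $|M|=1$, an efficient algorithm has regret $O(\tau^2\sqrt{T\log|\cA|})$ against all policies, with no dependence on $|\cX|$. Does a second model already bring back the dependence on the state space?

We show that this depends on the mixing time. Let $|M|\le K$ and $|\Pi|\le N$, where $K\ge2$ and $N\ge|\cA|$. Up to factors polynomial in $1+\tau$, the minimax regret is
\begin{equation}\label{eq:rho}
\rho=\sum_{j\ge1}\gamma^{j-1}\sqrt{T\min\{K^jL,\ \log N,\ T\}}
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). Put $D=\min\{\log N,T\}$. The terms of \eqref{eq:rho} form a geometric sequence of ratio $\gamma\sqrt K$ until $K^jL$ reaches $D$, and one of ratio $\gamma$ afterwards. So for fixed $K$, $\tau$ and $|\cA|$, as $D\to\infty$,
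\begin{equation}\label{eq:phases}
\rho\asymp
\begin{cases}
\sqrt T & \text{if }\tau\log K<2,\\
\sqrt T\,\log D & \text{if }\tau\log K=2,\\
\sqrt T\,D^{\frac12-\frac1{\tau\log K}} & \text{if }\tau\log K>2.
\end{cases}
\end{equation}
With two models, the size of the policy class is thus irrelevant exactly when $\tau<2/\log2\approx2.89$. For no fixed $K$ and $\tau$ is $\sqrt{\log|\Pi|}$ the right dependence. The threshold $K\gamma^2=1$ has the same form as that of \citet{KS66} for branching processes.

The rates against all policies on arbitrarily large state spaces are those with $D=T$, and we attain them in polynomial time. For fixed $K$ and $\tau$, this supplies the efficient algorithm that \citet{ABS13} ask for. Its regret is governed by the frequencies of the words in the sequence of models actually played, and we prove a matching lower bound for each pattern of switches. To our knowledge, no sublinear bound independent of both $|\cX|$ and $|\Pi|$ was known, even for two models. We do not determine the best powers of $1+\tau$.

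\citet{YM09} and, for episodic problems, \citet{Jin23} give bounds in terms of how far the models stray from a single one. These are linear in $T$ when the adversary alternates between two distant models. \citet{BS20} bound the regret in problems with dynamics by the sequential complexity of the policy class and stability terms.

\citet{LWJ22} consider episodic Markov games against an opponent with finitely many policies. There the opponent commits to one policy for a whole episode, after which the state is reset. In our game the state depends on all earlier choices of the adversary. The computational hardness results of \citet{LWJ22} and \citet{ABKSS13} use episodes whose length grows with the problem, and do not apply when $K$ and $\tau$ are fixed.

\citet{SLM26} show that the episodic full-information bound of \citet{ABKSS13} is tight when the models are unrestricted. They then restrict the \emph{steps} of an episode at which the adversary may act, and obtain bandit bounds that grow with $|\cX|$. Like them, we condition on enough information to make the occupancy of the comparator constant in time. We condition on words of models, whereas they condition on parts of the trajectory.

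Small model classes arise whenever a large system is driven by a simple external signal. Examples are a queueing network in which a job does or does not arrive, an inventory facing a few levels of demand, and a communication network with one unreliable link.

\section{Online MDP Problems with Few Models}

Let $\mu_t^\pi$ be the distribution of the state and action in round $t$ when $\pi$ is followed from the first round. The expected regret with respect to $\pi$ is
\[
R_T(\pi)=\E\sum_{t=1}^T\ell_t(x_t,a_t)-\sum_{t=1}^T\ip{\mu_t^\pi}{\ell_t}.
\]
We work throughout under the mixing condition of \citet{ABS13}.

\begin{ass}[Uniform Mixing]\label{ass:mix}
With $\gamma=e^{-1/\tau}$, every $m\in M$, every deterministic $\pi$ and all state distributions $p,p'$ satisfy $\norm{(p-p')P(\pi,m)}_1\le\gamma\norm{p-p'}_1$.
\end{ass}

By convexity the inequality extends to randomized policies. Taking $p=\delta_x$ and $p'=\delta_y$ gives
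\begin{equation}\label{eq:rows}
\tfrac12\norm{m(\cdot|x,a)-m(\cdot|y,b)}_1\le\gamma\qquad\text{for all $x\ne y$ and all $a,b$.}
\end{equation}
We write $h=1/(1-\gamma)$, so that $\max\{1,\tau\}\le h\le1+\tau$.

Our policies $\pi_t$ will be deterministic functions of the models and losses revealed before round $t$. For $t\le n\le T$, let $Q_t^n(x,a)$ be the expected loss over rounds $t,\dots,n$ when $(x_t,a_t)=(x,a)$ and $\pi_{t+1},\dots,\pi_n$ are followed. Define
\[
V_t^n(x)=\sum_a\pi_t(a|x)Q_t^n(x,a),\qquad r_t^n(x,a)=V_t^n(x)-Q_t^n(x,a).
\]
The learner can compute these at the end of round $n$. We omit the superscript when $n=T$, and set $V_{T+1}=0$. If $x_t^\pi$ denotes the state under $\pi$, the Bellman equation gives $\ip{\mu_t^\pi}{r_t}=\E V_t(x_t^\pi)-\E V_{t+1}(x_{t+1}^\pi)-\ip{\mu_t^\pi}{\ell_t}$. Summing, we get the familiar identity $R_T(\pi)=\sum_t\ip{\mu_t^\pi}{r_t}$.

With one model, $\mu_t^\pi$ converges, which is why an experts algorithm in each state suffices. With two, $\mu_t^\pi$ can move by a constant amount in every round. We will therefore predict it by a vector $f_t\in\Real^{\cX\times\cA}$, which may have negative entries. Given $f_t$, set
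\begin{equation}\label{eq:play}
\pi_t(a|x)\propto f_t(x,a)_+\,,\qquad
g_t^n(x,a)=\begin{cases}r_t^n(x,a)&\text{if }f_t(x,a)>0,\\ 2h&\text{otherwise,}\end{cases}
\end{equation}
where $\pi_t(\cdot|x)$ is uniform if $f_t(x,\cdot)$ has no positive entry. This is a form of regret matching \citep{HM00}. The device of raising the gains of actions with nonpositive weight is adapted from \citet{OP16}. With $g_t=g_t^T$, the regret decomposes as
\begin{equation}\label{eq:dec}
R_T(\pi)=B_T(\pi)+C_T(\pi),
\end{equation}
where
\[
B_T(\pi)=\sum_{t=1}^T\big(\ip{\mu_t^\pi}{r_t-g_t}+\ip{f_t}{g_t}\big),\qquad
C_T(\pi)=\sum_{t=1}^T\ip{\mu_t^\pi-f_t}{g_t}.
\]
We will see that $B_T(\pi)\le0$ for any choice of the $f_t$. The term $C_T(\pi)$ is the regret in a linear game with no constraint on $f_t$. We may therefore split $\mu_t^\pi$ into pieces, learn each piece separately, and add the predictions.

\subsection{Full Information Subroutines}

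The gain $g_t$ depends on the future and is only learned gradually. We need a bound for exponentially weighted averages (\textsc{EWA}) that allows for inexact totals. The proof is a perturbation of the standard one \citep{CBL06}.

\begin{thm}\label{thm:ewa}
Let $G_1,\dots,G_n\in[-1,1]^J$ and $S_s=G_1+\dots+G_{s-1}$. Suppose that $\norm{\hat S_s-S_s}_\infty\le h$ for all $s\le n$. Let $p_s(i)\propto\exp(\eta_s\hat S_s(i))$, where $\eta_s=\sqrt{(\log J)/(hs)}$. Then for every distribution $p$ on $\{1,\dots,J\}$,
\[
\sum_{s=1}^n\ip{p-p_s}{G_s}\le4\sqrt{hn\log J}.
\]
\end{thm}

\begin{proof}
We may assume $J\ge2$. Let $p_s^\circ(i)\propto\exp(\eta_sS_s(i))$ and $\Psi_s(\eta)=\eta^{-1}\log\big(J^{-1}\sum_ie^{\eta S_s(i)}\big)$. Hoeffding's lemma gives $\Psi_{s+1}(\eta_s)-\Psi_s(\eta_s)\le\ip{p_s^\circ}{G_s}+\eta_s/2$. Each $\Psi_s$ is nondecreasing in $\eta$, and $\Psi_1=0$. Hence
\[
\max_iS_{n+1}(i)-\frac{\log J}{\eta_n}\le\Psi_{n+1}(\eta_n)\le\sum_{s=1}^n\Big(\ip{p_s^\circ}{G_s}+\frac{\eta_s}2\Big).
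\]
If $q(i)\propto e^{\theta(i)}$, the derivative of $q$ as $\theta$ moves in direction $\Delta$ has $\ell_1$ norm $\sum_iq(i)|\Delta(i)-\ip q\Delta|\le\norm\Delta_\infty$. So $\norm{p_s-p_s^\circ}_1\le\eta_sh$. The regret is thus at most $(\log J)/\eta_n+(h+\frac12)\sum_s\eta_s$. Finally, $\sum_s\eta_s\le2\sqrt{n(\log J)/h}$ and $h\ge1$.
\end{proof}

The theorem holds for every sequence of gains, including gains that depend on later predictions.

We now describe the pieces. For $0\le j<t$, let $\mu_{t,j}^\pi$ be the distribution of the state and action in round $t$ when the process is placed in $x_1$ in round $t-j$ and then follows $\pi$. It depends on $t$ only through the word
\[
u_{t,j}=(m_{t-j},\dots,m_{t-1}).
\]
Set $\mu_{t,-1}^\pi=0$. Fix a depth $k\in\{0,1,\dots,\infty\}$, let $k_t=\min\{k,t-1\}$, and write
\begin{equation}\label{eq:chain}
\mu_t^\pi=\sum_{j=0}^{k_t}\big(\mu_{t,j}^\pi-\mu_{t,j-1}^\pi\big)+e_t^\pi,\qquad e_t^\pi=\mu_t^\pi-\mu_{t,k_t}^\pi .
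\end{equation}
If $k\ge t-1$ then $e_t^\pi=0$. Otherwise Assumption~\ref{ass:mix} gives $\norm{e_t^\pi}_1\le2\gamma^k$. Telescoping over starting times, with a coupling for each difference, is used in simulation by \citet{GR14}. Learning the increments of such a sum separately is the chaining idea of \citet{GG15}.

We represent each increment by a controlled process on pairs of states. For $\xi\in\Real^{\cX}$ with sum zero, define a measure on $\cX^2$ by
\[
\kappa(\xi)(x,y)=\xi_+(x)\,\xi_-(y)/\norm{\xi_+}_1,\qquad\kappa(0)=0 .
\]
It has mass $\frac12\norm\xi_1$ and vanishes on the diagonal. Its first marginal minus its second marginal is $\xi$.

The \emph{pair process} of a word $u=(u_1,\dots,u_j)$ has stages $0,\dots,j$ and starts at $(x_1,x_1)$. At stage $i$, in position $z=(x,y)$, it draws a pair of actions $(a,b)$ from a distribution $\sigma_i(\cdot|z)$. If $i<j$, the next position is drawn from the measure
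\[
\begin{array}{ll}
\kappa\big(u_1(\cdot|x,a)-\delta_{x_1}\big)&\text{if }i=0,\\[2pt]
\kappa\big(u_{i+1}(\cdot|x,a)-u_{i+1}(\cdot|y,b)\big)&\text{if }i\ge1\text{ and }x\ne y,\\[2pt]
0&\text{if }i\ge1\text{ and }x=y.
\end{array}
\]
With the remaining probability the process is killed. Its output is zero if it is killed. Otherwise the output is $\delta_{(x,a)}-\delta_{(y,b)}$, evaluated at stage $j$, except that for $j=0$ it is $\delta_{(x,a)}$. Let $F_u(\sigma_0,\dots,\sigma_j)\in\Real^{\cX\times\cA}$ be the expected output. Put
\[
w_0=1,\qquad w_i=\gamma^{i-1}\quad(i\ge1).
\]
By \eqref{eq:rows}, from any position and actions at stage $i$, the probability of reaching stage $j$ is at most $w_j/w_i$.

The algorithm, \textsc{CT-MDP}, appears in Figure~\ref{fig:alg}. In round $t$ it chooses controls $\sigma_{t,j,0},\dots,\sigma_{t,j,j}$ for the pair process of each word $u_{t,j}$. As in counterfactual regret minimization \citep{ZJBP07}, each decision is made by its own copy of \textsc{EWA}. For $g\in\Real^{\cX\times\cA}$, let $q_{t,j,i}[g](z,a,b)$ be the expected inner product of the output with $g$, starting from position $z$ and actions $(a,b)$ at stage $i$ and using these controls afterwards. There are two kinds of copies.
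\begin{itemize}
\item For each $j\le k$, each word $v$ of length $i\le j$, and each $z\in\cX^2$, the copy $(j,v,z)$ has expert set $\cA^2$. It is active in the rounds $t>j$ in which $v$ is a prefix of $u_{t,j}$. Its gain vector in such a round is $\frac{w_i}{4hw_j}\,q_{t,j,i}[g_t](z,\cdot,\cdot)$.
\item If $k<\infty$, the \emph{tail copy} has expert set $\Pi$ and is always active. The gain of $\pi$ in round $t$ is $\ip{e_t^\pi}{g_t}/(4h\gamma^k)$.
\end{itemize}
Each copy predicts as in Theorem~\ref{thm:ewa}, counting only its active rounds. In round $t$, it obtains its estimated total by summing its gains over its earlier active rounds $s$, with $g_s^{t-1}$ in place of $g_s$.

\begin{figure}
\begin{center}
\framebox{\parbox{13cm}{
\begin{algorithmic}
\STATE Input: mixing time $\tau$, depth $k$, and a finite class $\Pi$ if $k<\infty$.
\FOR{$t:=1,2,\dots$}
\STATE Compute $g_s^{t-1}$ for all $s<t$.
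\FOR{$j:=0,\dots,k_t$}
\STATE For each prefix $v$ of $u_{t,j}$ and each $z$, let $\sigma_{t,j,|v|}(\cdot|z)$ be the prediction of copy $(j,v,z)$.
\STATE $f_{t,j}=F_{u_{t,j}}(\sigma_{t,j,0},\dots,\sigma_{t,j,j})$.
\ENDFOR
\STATE If $k<\infty$, let $p_t$ be the prediction of the tail copy and $\bar e_t=\sum_{\pi\in\Pi}p_t(\pi)e_t^\pi$. Otherwise $\bar e_t=0$.
\STATE $f_t=\sum_{j=0}^{k_t}f_{t,j}+\bar e_t$.
\STATE Form $\pi_t$ by \eqref{eq:play}, play $a_t\sim\pi_t(\cdot|x_t)$, and receive $m_t$ and $\ell_t$.
\ENDFOR
\end{algorithmic}
}}
\end{center}
\caption{CT-MDP: The Context Tree Algorithm for Markov Decision Processes}
\label{fig:alg}
\end{figure}

With $k=\infty$, the algorithm needs no knowledge of $M$, $K$, $\Pi$ or $T$. At most $t^2|\cX|^2$ copies are active in round $t$. Each needs fewer than $t$ estimated gain vectors, and these are computed by backward recursion over at most $t$ stages. The number of operations on real numbers is therefore polynomial in $|\cX|$, $|\cA|$ and $T$, with a degree that does not depend on $K$ or $\tau$.

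\subsection{Analysis of the \textsc{CT-MDP} Algorithm}

For a nonempty word $v$, let $T_v$ be the number of its occurrences as a block of consecutive terms of $m_1,\dots,m_{T-1}$, overlaps included. For the empty word, let $T_\emptyset=T$. We measure the complexity of the sequence of models by
\[
\Gamma=\sum_{j\ge1}\gamma^{j-1}\Phi_j,\qquad\text{where}\quad\Phi_j=\sum_{|v|=j}\phi(T_v).
\]
This quantity depends only on the switching pattern, that is, on which of the $m_t$ are equal.

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass:mix} hold.
\begin{enumerate}
\item[(a)] With $k=\infty$, \textsc{CT-MDP} satisfies $R_T(\pi)\le144\,h^{5/2}\,\Gamma$ for every policy $\pi$.
\item[(b)] Let $|M|\le K$ and $|\Pi|\le N$, where $K\ge2$ and $N\ge|\cA|$. For a depth $k$ that depends only on $K$, $N$, $T$ and $|\cA|$, \textsc{CT-MDP} satisfies $R_T(\pi)\le144\,h^{5/2}\rho$ for every $\pi\in\Pi$.
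\end{enumerate}
\end{thm}

If at most $c_j$ distinct words of length $j$ occur, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Phi_j\le\sqrt{T\min\{c_jL,\,T\}}.
\end{equation}
With $c_j=K^j$, part (a) yields the rates \eqref{eq:phases} with $D=T$. If $c_j$ grows subexponentially, as it does for periodic and Sturmian patterns, part (a) yields $O(\sqrt T)$ regret for every mixing time. To prove the theorem, we bound the two terms of \eqref{eq:dec} in turn.

\subsubsection{Bounding $C_T(\pi)$}

The first lemma shows that Theorem~\ref{thm:ewa} applies to all the copies.

\begin{lem}\label{lem:gain}
For all $t$, we have $\norm{r_t}_\infty\le2h$, $\norm{g_t}_\infty\le2h$ and $\sum_{s<t}\norm{g_s-g_s^{t-1}}_\infty\le h^2$. Consequently, every copy has gains in $[-1,1]$ and estimated totals within $h$ of the true totals.
\end{lem}

\begin{proof}
Clearly $\norm{r_s^s}_\infty\le1$. For $n>s$, the number $r_s^n(x,a)-r_s^{n-1}(x,a)$ is the difference between the expectations of $\ell_n$ in two processes that use the same policies from round $s+1$ on. Their state distributions in round $n$ are within $\gamma^{n-s-1}$ in total variation. Hence $\norm{r_s^n-r_s^{n-1}}_\infty\le\gamma^{n-s-1}$. Summing over $n$ gives $\norm{r_s}_\infty\le1+h\le2h$, and
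\[
\norm{g_s-g_s^{t-1}}_\infty\le\norm{r_s-r_s^{t-1}}_\infty\le h\gamma^{t-1-s}.
\]
The three inequalities follow. Next, $\norm{q_{t,j,i}[g]}_\infty\le2(w_j/w_i)\norm g_\infty$ and $|\ip{e_t^\pi}g|\le2\gamma^k\norm g_\infty$. So each gain vector in round $t$ is the image of $g_t$ under a linear map of norm at most $1/(2h)$ between supremum norms. This proves the last claim.
\end{proof}

For a policy $\pi$, define the control $\bar\pi(a,b|x,y)=\pi(a|x)\pi(b|y)$.

\begin{lem}\label{lem:pair}
For $0\le j<t$, we have $F_{u_{t,j}}(\bar\pi,\dots,\bar\pi)=\mu_{t,j}^\pi-\mu_{t,j-1}^\pi$.
\end{lem}

\begin{proof}
The case $j=0$ is immediate. Let $j\ge1$ and $u=u_{t,j}$. Let $\nu_i(z)$ be the probability that the process is alive and in position $z$ at stage $i$. Let $\xi_i$ be the first marginal of $\nu_i$ minus the second. By the properties of $\kappa$, we have $\xi_1=\delta_{x_1}P(\pi,u_1)-\delta_{x_1}$. For $i\ge1$, the measure $\nu_i$ vanishes on the diagonal, so
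\[
\xi_{i+1}=\sum_{x,y,a,b}\nu_i(x,y)\pi(a|x)\pi(b|y)\big(u_{i+1}(\cdot|x,a)-u_{i+1}(\cdot|y,b)\big)=\xi_iP(\pi,u_{i+1}).
\]
Therefore
\begin{equation}\label{eq:prod}
\xi_j=\big(\delta_{x_1}P(\pi,u_1)-\delta_{x_1}\big)P(\pi,u_2)\cdots P(\pi,u_j).
\end{equation}
This is the difference of the state marginals of $\mu_{t,j}^\pi$ and $\mu_{t,j-1}^\pi$. Both sides of the claimed identity thus take the value $\xi_j(x)\pi(a|x)$ at $(x,a)$.
\end{proof}

\begin{lem}\label{lem:level}
For every policy $\pi$ and every $j\le k$,
\[
\sum_{t=j+1}^T\ip{\mu_{t,j}^\pi-\mu_{t,j-1}^\pi-f_{t,j}}{g_t}\le24\,h^{3/2}\,w_j\sum_{i=0}^j\Phi_i .
\]
\end{lem}

\begin{proof}
Suppose that the pair process of a word uses $\bar\pi$ at all stages before $i$. The probability that it is alive and in position $z$ at stage $i$ depends on the word only through its prefix $v$ of length $i$. Call this probability $\nu_v(z)$. Then $\nu_v\ge0$ and $\sum_z\nu_v(z)\le w_i$.

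In round $t$, replace the controls $\sigma_{t,j,0},\dots,\sigma_{t,j,j}$ by $\bar\pi$ one at a time, in this order. By Lemma~\ref{lem:pair}, this turns $f_{t,j}$ into $\mu_{t,j}^\pi-\mu_{t,j-1}^\pi$. The replacement at stage $i$ changes the inner product with $g_t$ by
\[
\sum_z\nu_v(z)\,\ip{\bar\pi(\cdot|z)-\sigma_{t,j,i}(\cdot|z)}{q_{t,j,i}[g_t](z,\cdot,\cdot)},
\]
where $v$ is the prefix of $u_{t,j}$ of length $i$. Sum over $t$ and group the rounds by $v$. The left side of the lemma becomes
\[
\sum_{i=0}^j\frac{4hw_j}{w_i}\sum_{|v|=i}\sum_z\nu_v(z)\,\mathrm{Reg}(j,v,z),
\]
where $\mathrm{Reg}(j,v,z)$ is the regret of copy $(j,v,z)$ against the fixed distribution $\bar\pi(\cdot|z)$. That copy has $|\cA|^2$ experts and is active at most $T_v$ times. By Theorem~\ref{thm:ewa} and Lemma~\ref{lem:gain},
\[
\mathrm{Reg}(j,v,z)\le\min\big\{2T_v,\ 4\sqrt{2hT_vL}\big\}\le6\sqrt h\,\phi(T_v).
\]
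The bound $\sum_z\nu_v(z)\le w_i$ completes the proof.
\end{proof}

The number of states drops out in the last step. The weights $\nu_v(z)$ are unknown to the learner, but they are nonnegative, constant in time, and of small total mass.

\begin{lem}\label{lem:C}
If $k<\infty$, then for every $\pi\in\Pi$,
\[
C_T(\pi)\le48\,h^{5/2}\sum_{i=0}^kw_i\Phi_i+16\,h^{3/2}\gamma^k\sqrt{T\log|\Pi|}.
\]
If $k=\infty$, the bound holds for every policy, without the last term.
\end{lem}

\begin{proof}
By \eqref{eq:chain}, $C_T(\pi)$ is the sum over $j\le k$ of the quantities in Lemma~\ref{lem:level}, plus $\sum_t\ip{e_t^\pi-\bar e_t}{g_t}$. For the first part, exchange the sums over $i$ and $j$ and use $\sum_{j\ge i}w_j\le2hw_i$. The second part is zero if $k=\infty$. Otherwise it is $4h\gamma^k$ times the regret of the tail copy, which Theorem~\ref{thm:ewa} bounds by $4\sqrt{hT\log|\Pi|}$.
\end{proof}

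\subsubsection{Bounding $B_T(\pi)$}

\begin{lem}\label{lem:B}
For every policy $\pi$, we have $B_T(\pi)\le0$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:gain} gives $r_t\le g_t$ in every coordinate, so $\ip{\mu_t^\pi}{r_t-g_t}\le0$. For each $x$, the sum $\sum_af_t(x,a)_+\,r_t(x,a)$ is a multiple of $\sum_a\pi_t(a|x)r_t(x,a)$, which is zero. Hence $\ip{f_t}{g_t}=-2h\norm{(f_t)_-}_1\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:dec} and Lemma~\ref{lem:B}, the regret is at most the bound of Lemma~\ref{lem:C}. Subadditivity gives $\Phi_0\le\phi(1)+\phi(T-1)\le2\Phi_1$. So $\sum_{i\ge0}w_i\Phi_i\le3\Gamma$, which proves (a).

For (b), suppose first that $\log N\ge T$. Then $\Gamma\le\rho$ by \eqref{eq:cs}, and we take $k=\infty$. Otherwise let $k\ge0$ be the largest integer with $K^kL\le\log N$. For $1\le i\le k$, \eqref{eq:cs} shows that $w_i\Phi_i$ is at most the $i$th term of \eqref{eq:rho}. Also, $\Phi_0\le\sqrt{TL}$ is at most the first term, and $\gamma^k\sqrt{T\log N}$ equals term $k+1$. Hence $R_T(\pi)\le96h^{5/2}\rho+16h^{3/2}\rho$.
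\end{proof}

\subsection{Lower Bounds}

Neither part of Theorem~\ref{thm:upper} can be improved by more than a polynomial in $h$.

\begin{thm}\label{thm:lower}
Fix $\cA$, $\tau$ and $T\ge2$.
\begin{enumerate}
\item[(a)] For every switching pattern, there are a finite state space and a sequence of models with that pattern, satisfying Assumption~\ref{ass:mix}, such that every learner has $R_T(\pi)\ge\Gamma/(5h)$ for some sequence of losses and some deterministic $\pi$.
\item[(b)] For all $K\ge2$ and $N\ge|\cA|$, there are a state space with $|\cA|^{|\cX|}\le N$ and a sequence of at most $K$ distinct models, satisfying Assumption~\ref{ass:mix}, such that every learner has $R_T(\pi)\ge\rho/(4000h^2)$ for some sequence of losses and some deterministic $\pi$.
\end{enumerate}
Both statements hold even if the learner is told the sequence of models in advance.
\end{thm}

In particular, \eqref{eq:rho} with $\log N=|\cX|L$ gives the minimax regret against the deterministic policies on $|\cX|$ states. The proof places a standard hard experts problem in each state.

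\begin{lem}\label{lem:experts}
Fix a sequence of models in which actions do not affect transitions. For each state $x$, let $I_x$ be a set of rounds $t$ on which $\mathbb P(x_t=x)$ has a constant value $p_x$. Then every learner has $R_T(\pi)\ge\frac15\sum_xp_x\phi(|I_x|)$ for some sequence of losses and some deterministic $\pi$.
\end{lem}

\begin{proof}
Let $b=\lfloor\log_2|\cA|\rfloor\ge0.9L$, and map $\cA$ onto $\{0,1\}^b$. Set $\ell_t(x,\cdot)=0$ for $t\notin I_x$. If $n=|I_x|\ge1$, split $I_x$ into $b'=\min\{b,n\}$ blocks, each of size at least $n/(2b')$. For $t$ in the $i$th block, let $\ell_t(x,a)$ be the sum modulo two of the $i$th bit of $a$ and a fair coin, drawn independently for each $(t,x)$.

Averaged over the coins, every learner has loss $\frac12\sum_xp_x|I_x|$. The best deterministic policy chooses the better bit for each block. A sum of $s$ independent random signs has expected absolute value at least $\sqrt{s/2}$ \citep{Sz76}. So in state $x$ this policy saves, on average, at least
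\[
p_x\,b'\cdot\tfrac12\sqrt{n/(4b')}=\tfrac14p_x\sqrt{nb'}\ge\tfrac15p_x\phi(n).
\]
Some outcome of the coins gives at least the average regret.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Describe the pattern by labels $i_1,\dots,i_T$. The states are the strings of labels of lengths $1,\dots,T-1$, together with the initial state $\circ$. The model with label $i$ ignores the action and moves as follows.
\begin{itemize}
\item With probability $1-\gamma$, it moves to the one-letter string $i$.
\item With probability $\gamma$, it appends $i$ to the current string. If the current state is $\circ$ or a string of maximal length, it moves to $\circ$ instead.
\end{itemize}
The first move does not depend on the state, so Assumption~\ref{ass:mix} holds. Distinct labels give distinct models. For a string $x$ of length $j$, let $I_x$ be the set of rounds $t>j$ with $(i_{t-j},\dots,i_{t-1})=x$, and let $I_\circ$ be empty. For $t\in I_x$ we have $\mathbb P(x_t=x)=\gamma^{j-1}/h$. Since $|I_x|$ is the number of occurrences of the corresponding word, Lemma~\ref{lem:experts} gives (a).

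(b) Let $D=\min\{\log N,T\}$ and $S=\max\{1,\lfloor D/L\rfloor\}$. Then $|\cA|^S\le N$ and $D<(S+1)L$. If $S\le2$, use a single state. Lemma~\ref{lem:experts} gives regret $\phi(T)/5$, which suffices because $\rho\le h\sqrt{TD}\le\sqrt3\,h\,\phi(T)$.

Now let $S\ge3$. Put $s=\lfloor S/3\rfloor$, $k=\lfloor\log_Ks\rfloor$ and $q=\lfloor s/K^k\rfloor$, so that $1\le q<K$. Use the construction of (a) with labels $1,\dots,K$ and maximal length $k+1$, but record the last letter of a string of maximal length only modulo $q$. The number of states of length $j$ is $s_j=K^j$ for $j\le k$, and $s_{k+1}=K^kq\in[s/2,s]$. Including $\circ$, there are at most $2K^k+K^kq\le S$ states. We also have
\begin{equation}\label{eq:sizes}
s_jL\le T/3,\qquad k+1\le s\le T/2,\qquad D\le6sL\le12\,s_{k+1}L .
\end{equation}

Draw the labels independently and uniformly. For a state $x$ of length $j$, let $I_x$ be the set of rounds $t>j$ whose preceding $j$ labels match $x$. Given the labels, $\mathbb P(x_t=x)=\gamma^{j-1}/h$ on $I_x$, as before. Each round $t>j$ belongs to $I_x$ with the same probability $p\ge1/(2s_j)$. By \eqref{eq:sizes},
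\[
\lambda:=\E|I_x|\ge T/(4s_j)\ge1/2 .
\]
Matches in two rounds at distance $n\ge j$ are independent. At distance $n<j$, both occur with probability at most $pK^{-n}$, because the earlier match prescribes $n$ labels that the later one does not involve. Hence $\E|I_x|^2\le3\lambda+\lambda^2\le7\lambda^2$. By the Paley--Zygmund inequality, $|I_x|\ge\lambda/2$ with probability at least $1/28$. Thus
\[
\E\,\phi(|I_x|)\ge\frac1{28}\,\phi\Big(\frac T{8s_j}\Big)\ge\frac1{224}\sqrt{TL/s_j}.
\]
Fix labels for which $\sum_xp_x\phi(|I_x|)$ is at least its mean. Lemma~\ref{lem:experts} then gives regret at least $\Sigma/(1120h)$, where $\Sigma=\sum_{j=1}^{k+1}\gamma^{j-1}\sqrt{Ts_jL}$. On the other hand, by \eqref{eq:sizes},
\[
\rho\le\sum_{j=1}^k\gamma^{j-1}\sqrt{TK^jL}+h\gamma^k\sqrt{TD}\le\sqrt{12}\,h\,\Sigma .
\]
Since $1120\sqrt{12}<4000$, this proves (b).
\end{proof}

\subsection{Continuous Model Spaces}

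The bounds for $K$ models remain valid when the adversary plays mixtures $m_t=\sum_i\alpha_{t,i}m^i$ of $K$ known models that satisfy Assumption~\ref{ass:mix}. After round $t$, the learner draws $i_t$ with probability proportional to $\alpha_{t,i}\,m^i(x_{t+1}|x_t,a_t)$ and reports $m^{i_t}$ to \textsc{CT-MDP}. The resulting process has the same law as the game in which the adversary draws each $i_t$ independently from $\alpha_t$ and plays $m^{i_t}$. The expected loss of each comparator is also the same in the two games.

\citet{ABS13} handle continuous policy spaces by covering $\Pi$. For general model spaces we can cover $M$ instead, and the bound stays free of $|\cX|$. We use the distance $\max_{x,a}\frac12\norm{m(\cdot|x,a)-m'(\cdot|x,a)}_1$ between models. We make no claim about running time here.

\begin{cor}
Let Assumption~\ref{ass:mix} hold, and let $d\ge1$. Suppose that for each $\epsilon\in(0,1]$, the set $M$ contains a known $\epsilon$-cover of size at most $(3/\epsilon)^d$. Then there is a learner such that, for an absolute constant $C$ and every policy $\pi$,
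\[
R_T(\pi)\le C\,h^{7/2}\,T^{1-\beta}L^\beta,\qquad\text{where}\quad\beta=\frac1{4dh\log(300h)} .
\]
\end{cor}

\begin{proof}
Let $\epsilon_l=2^{-l}/(100h)$ for $l\ge0$, and let $m_t^{(l)}$ be a point of the $\epsilon_l$-cover nearest to $m_t$. Choose $n$ with $\epsilon_n\le1/T$. For any fixed sequence of policies, replacing each $m_t$ by $m_t^{(n)}$ changes each state distribution by at most $h\epsilon_n$ in total variation. Our policies do not depend on the trajectory. So, at a cost of $2h$ in the regret, we may run and analyze the learner with the models $m_t^{(n)}$.

Write $m_t^{(n)}=\sum_{l=0}^n\lambda_{t,l}$, where $\lambda_{t,0}=m_t^{(0)}$ and $\lambda_{t,l}=m_t^{(l)}-m_t^{(l-1)}$. As $t$ varies, $\lambda_{t,l}$ takes at most $K_l=(3/\epsilon_l)^{2d}$ values. For $l\ge1$, each $\lambda_{t,l}(\cdot|x,a)$ has sum zero and $\ell_1$ norm at most $6\epsilon_l$. The pair process is therefore defined for words in the $\lambda_{t,l}$, provided that we omit $\delta_{x_1}$ from the first step when its index $l$ is positive. Put $\gamma_0=\gamma$, $\gamma_0'=1$, and $\gamma_l=\gamma_l'=6\epsilon_l$ for $l\ge1$. A step with index $l$ is survived with probability at most $\gamma'_l$ if it is the first step, and at most $\gamma_l$ otherwise.

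Call $\mathbf l=(l_1,\dots,l_j)\in\{0,\dots,n\}^j$ a \emph{type}. Its word in round $t>j$ is $(\lambda_{t-j,l_1},\dots,\lambda_{t-1,l_j})$. The matrix $P(\pi,m)$ is linear in $m$, so we can expand the product \eqref{eq:prod}. The computation in Lemma~\ref{lem:pair} then shows that $\mu_{t,j}^\pi-\mu_{t,j-1}^\pi$ is the sum of $F_u(\bar\pi,\dots,\bar\pi)$ over the words $u$ of all types of length $j$.

Run \textsc{CT-MDP} with $k=\infty$ and separate copies $(\mathbf l,v,z)$ for each type, using the weights $w_0=1$ and $w_i=\gamma'_{l_1}\gamma_{l_2}\cdots\gamma_{l_i}$. Let $f_t$ be the sum of the predictions of all types. Lemmas~\ref{lem:gain} and~\ref{lem:B} are unchanged, and the proof of Lemma~\ref{lem:level} applies to each type separately. A type has at most $K_{\mathbf l}=\prod_iK_{l_i}$ prefixes of any given length. By \eqref{eq:cs} and $\beta\le1/2$, its contribution to $C_T(\pi)$ is at most
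\[
24h^{3/2}w_j(j+1)\sqrt{T\min\{K_{\mathbf l}L,T\}}\le24h^{3/2}w_j(j+1)\,T^{1-\beta}(K_{\mathbf l}L)^\beta .
\]
Let $\theta=\sum_l\gamma_lK_l^\beta$ and $\theta'=\sum_l\gamma'_lK_l^\beta$. Summing over types, including the empty one, we get
\[
C_T(\pi)\le24h^{3/2}\,T^{1-\beta}L^\beta\Big(1+\theta'\sum_{j\ge1}(j+1)\theta^{j-1}\Big).
\]
The choice of $\beta$ gives $K_l^\beta\le e^{1/(2h)}2^{l/2}$, and $\sum_{l\ge1}6\epsilon_l2^{l/2}\le0.15/h$. Since $\gamma=1-1/h$, it follows that $\theta\le e^{1/(2h)}(1-0.85/h)\le e^{-1/(3h)}$ and $\theta'\le2$. The expression in parentheses is therefore $O(h^2)$.
\end{proof}

For integer $d$, any set of $3^d$ models satisfies the covering condition. By Theorem~\ref{thm:lower}(b) and \eqref{eq:phases}, no bound of this form can hold with $\beta>1/(d\tau\log3)$. So for $\tau\ge1$, the best possible $\beta$ is $1/(d\tau)$ up to a factor $O(\log(2\tau))$.

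\begin{thebibliography}{16}

\bibitem[Abbasi-Yadkori et~al.(2013a)]{ABS13}
Y.~Abbasi-Yadkori, P.~L. Bartlett, and Cs.~Szepesv\'ari.
Online learning in Markov decision processes with adversarially chosen transition probability distributions.
arXiv:1303.3055, 2013a.

\bibitem[Abbasi-Yadkori et~al.(2013b)]{ABKSS13}
Y.~Abbasi-Yadkori, P.~L. Bartlett, V.~Kanade, Y.~Seldin, and Cs.~Szepesv\'ari.
Online learning in Markov decision processes with adversarially chosen transition probability distributions.
In \emph{NIPS}, 2013b.

\bibitem[Bhatia and Sridharan(2020)]{BS20}
K.~Bhatia and K.~Sridharan.
Online learning with dynamics: A minimax perspective.
In \emph{NeurIPS}, 2020.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL06}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[Even-Dar et~al.(2009)]{EKM09}
E.~Even-Dar, S.~M. Kakade, and Y.~Mansour.
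Online Markov decision processes.
\emph{Mathematics of Operations Research}, 34(3):726--736, 2009.

\bibitem[Gaillard and Gerchinovitz(2015)]{GG15}
P.~Gaillard and S.~Gerchinovitz.
A chaining algorithm for online nonparametric regression.
In \emph{COLT}, 2015.

\bibitem[Glynn and Rhee(2014)]{GR14}
P.~W. Glynn and C.-H. Rhee.
Exact estimation for Markov chain equilibrium expectations.
\emph{Journal of Applied Probability}, 51A:377--389, 2014.

\bibitem[Hart and Mas-Colell(2000)]{HM00}
S.~Hart and A.~Mas-Colell.
A simple adaptive procedure leading to correlated equilibrium.
\emph{Econometrica}, 68(5):1127--1150, 2000.

\bibitem[Jin et~al.(2023)]{Jin23}
T.~Jin, J.~Liu, C.~Rouyer, W.~Chang, C.-Y. Wei, and H.~Luo.
No-regret online reinforcement learning with adversarial losses and transitions.
In \emph{NeurIPS}, 2023.

\bibitem[Kesten and Stigum(1966)]{KS66}
H.~Kesten and B.~P. Stigum.
Additional limit theorems for indecomposable multidimensional Galton--Watson processes.
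\emph{Annals of Mathematical Statistics}, 37(6):1463--1481, 1966.

\bibitem[Liu et~al.(2022)]{LWJ22}
Q.~Liu, Y.~Wang, and C.~Jin.
Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits.
In \emph{ICML}, 2022.

\bibitem[Orabona and P\'al(2016)]{OP16}
F.~Orabona and D.~P\'al.
Coin betting and parameter-free online learning.
In \emph{NIPS}, 2016.

\bibitem[Schlisselberg et~al.(2026)]{SLM26}
O.~Schlisselberg, T.~Lancewicki, and Y.~Mansour.
Online learning in MDPs with partially adversarial transitions and losses.
arXiv:2602.09474, 2026.

\bibitem[Szarek(1976)]{Sz76}
S.~J. Szarek.
On the best constants in the Khinchin inequality.
\emph{Studia Mathematica}, 58(2):197--208, 1976.

\bibitem[Yu and Mannor(2009)]{YM09}
J.~Y. Yu and S.~Mannor.
Online learning in Markov decision processes with arbitrarily changing rewards and transitions.
In \emph{GameNets}, 2009.

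\bibitem[Zinkevich et~al.(2007)]{ZJBP07}
M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione.
Regret minimization in games with incomplete information.
In \emph{NIPS}, 2007.

\end{thebibliography}

\end{document}
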